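\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\col}{\operatorname{col}}

\title{Separating Lifted from Grounded Model Counting:\\ A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of a query on a tuple-independent database can be computed
from the query expression (\emph{lifted inference}) or by handing its lineage
to a propositional model counter (\emph{grounded inference}). Beame, Li, Roy
and Suciu proved that lifted inference can be exponentially faster than every
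counter whose trace is a decision-DNNF or, more generally, a decomposable logic
decision diagram (DLDD). Their separation rests on a $2^{\Omega(\sqrt n)}$ DLDD
lower bound, over a domain of size $n$, for each Boolean combination of the
queries $h_{k0},\ldots,h_{kk}$ that depends on all of them. The proof transforms
the diagram three times before it counts nodes.

We give a short, self-contained proof that leaves the diagram unchanged. We
describe $2^{n-4}$ walks from its root and show that they end at different
nodes. The argument covers the same queries and the same diagrams, and it
improves the lower bound to $2^{n-4}$, which for fixed $k$ is optimal up to a
factor $O(n^2)$.
\end{abstract}

\section{Introduction}

In a tuple-independent probabilistic database each tuple is present with its
own probability. A Boolean query $Q$ defines a Boolean function of the tuples,
its \emph{lineage}, and evaluating $Q$ amounts to weighted model counting for
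this function. Grounded inference passes the lineage to a general-purpose
counter. Lifted inference works on the first-order expression instead, where it
can apply inclusion/exclusion and cancel hard subqueries against one
another~\cite{DS12}.

A counter that branches on variables, caches results and splits formulas into
components leaves a trace called a \emph{decision-DNNF}~\cite{HD07}. A lower
bound on the size of such traces is therefore a lower bound on its running
time. Beame, Li, Roy and Suciu~\cite{BLRS} used this connection to separate the
two kinds of inference. They allowed a larger class of traces, the DLDDs, and
studied queries $Q=f(h_{k0},\ldots,h_{kk})$, where the $h_{k\ell}$ form a chain
of conjunctive queries and $f$ depends on all its arguments. They proved that
all these queries need DLDDs of size $2^{\Omega(\sqrt n)}$, although lifted
inference evaluates many of them in polynomial time.

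Their lower bound has four stages. The DLDD is first turned into a read-once
branching program (FBDD), at quasi-polynomial cost. Next, an analysis of
``transparent'' subfunctions turns an FBDD for $Q$ into one that computes all
the $h_{k\ell}$ together, and hence their disjunction. That FBDD is then rebuilt
to obey a unit rule. Finally a family of admissible paths is counted, with
separate definitions for odd and even $k$.

\vspace{1ex}
\noindent\textbf{Our Contributions.~~}
We show that the three transformations can be omitted. Whenever $f$ depends on
all its arguments, we find $2^{n-4}$ distinct nodes in the given DLDD
(Theorem~\ref{thm:lower}). The proof has two lemmas, and no case distinction on
$f$ or on the parity of $k$. We regard the variables as vertices of a graph and
walk down the diagram, keeping a large connected set of variables unconstrained.
The first lemma says that a decomposable node cannot split this set, so there is
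always a child to follow. When a variable of the set is tested, the walk has two
options, namely the two alternating assignments to a path through that variable.
The second lemma says that walks which take different options cannot end at the
same node. We also include a short proof of the known upper bound, so the
separation of~\cite{BLRS} is proved here in full (Theorem~\ref{thm:sep}).

Several of the ideas are borrowed. Counting paths that follow alternating
patterns, and using a few untouched rows and columns to control the values of the
$h_{k\ell}$, both come from~\cite{BLRS}. Razgon~\cite{Raz25} follows a single
``mainstream'' path through a decision-DNNF with imbalanced AND-nodes. His
Lemma~3 shows that a conjunction cannot split a connected, unconstrained set of
variables of a monotone 2-CNF, and our Lemma~\ref{lem:split} is its counterpart
for arbitrary $f$ and arbitrary binary nodes. Comparing two computations across
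an edge between read and unread variables is also a standard device; see, for
example,~\cite{Raz14}. What we add is the particular walk, and a chain argument
at the end of Lemma~\ref{lem:distinct} that handles every $f$ in a few lines.

Among other related results, the simulation in~\cite[Theorem~3.4]{BLRS13},
combined with the FBDD bound of~\cite{BLRS}, already gives $2^{\Omega(n)}$ for
plain decision-DNNFs when $f$ is fixed and monotone. It does not cover the
negations that a CNF-based counter needs in order to process a lineage. The lower
bounds of~\cite{BL15,BS17} for these lineages concern structured representations,
and DLDDs need not be structured. Mengel and Vinall-Smeeth~\cite{MV26} recently
proved a $2^{\Omega(n)}$ d-DNNF bound for the \#P-hard query
$\exists x\exists y\,R(x)\wedge S(x,y)\wedge T(y)$. No such bound holds for the
whole class considered here, since its member $Q_W$ has d-DNNFs of polynomial
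size~\cite{JS13}.

\vspace{1ex}
\noindent\textbf{Roadmap.~~}
Section~\ref{sec:background} defines the diagrams and Section~\ref{sec:main}
states the results. The lower bound is proved in Section~\ref{sec:lower} and the
upper bound in Section~\ref{sec:upper}. Section~\ref{sec:discussion} considers
how far the bound could be improved.

\section{Background}\label{sec:background}

We identify an assignment with the set of variables that it makes true. For
Boolean functions $F$ and $F'$, the notation $F=\pm F'$ means that either $F=F'$
on all inputs or $F=\neg F'$ on all inputs.

\vspace{1ex}
\noindent\textbf{DLDDs.~~}
A \emph{decomposable logic decision diagram}~\cite{BLRS} is a rooted directed
acyclic graph, and its size is its number of nodes. Write $V_w$ for the set of
variables tested at or below a node $w$. Each node $w$ computes a function
$\Phi_w$ on $V_w$ and is of one of four kinds.
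\begin{itemize}\setlength{\itemsep}{0pt}
\item A \emph{sink} computes $0$ or $1$.
\item A \emph{decision node} tests a variable $z$ that is not tested again below
it. It has children $w_0,w_1$, and $\Phi_w=(\neg z\wedge\Phi_{w_0})\vee
(z\wedge\Phi_{w_1})$.
\item A \emph{NOT-node} negates the function of its only child.
\item A \emph{decomposable node} has children $w_0,w_1$ with
$V_{w_0}\cap V_{w_1}=\emptyset$, and $\Phi_w=\Phi_{w_0}\odot\Phi_{w_1}$ for a
binary Boolean operation $\odot$, such as AND, OR, XOR or EQUIV.
\end{itemize}
The diagram computes the function of its root.

\vspace{1ex}
\noindent\textbf{Decision-DNNFs and model counters.~~}
An FBDD has only sinks and decision nodes. A decision-DNNF may also have
decomposable AND-nodes. We call a model counter \emph{DLDD-based} if a run of $t$
steps on a formula yields a DLDD of size $O(t)$ for that formula. This class
contains the decision-DNNF-based algorithms to which the separation
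of~\cite{BLRS} refers, and their extensions with negation; see~\cite{HD07,BLRS}.

\section{Main Results}\label{sec:main}

Let $k\ge1$ and $K=\{0,\ldots,k\}$. The elementary queries are
\begin{align*}
h_{k0}&=\exists x\exists y\ R(x)\wedge S_1(x,y),\\
h_{k\ell}&=\exists x\exists y\ S_\ell(x,y)\wedge S_{\ell+1}(x,y)
   \qquad(0<\ell<k),\\
h_{kk}&=\exists x\exists y\ S_k(x,y)\wedge T(y).
\end{align*}
Over the domain $[n]=\{1,\ldots,n\}$ the tuples $R(i)$, $S_\ell(i,j)$ and $T(j)$
are Boolean variables. The lineage $H_{k\ell}$ of $h_{k\ell}$ is obtained by
replacing its quantifiers with a disjunction over $i,j\in[n]$. For a Boolean
function $f(X_0,\ldots,X_k)$, the query $Q=f(h_{k0},\ldots,h_{kk})$ has lineage
\[
\Psi=f(H_{k0},\ldots,H_{kk}).
\]
We view $f$ as a function of subsets of $K$. It \emph{depends on all its
arguments} if for each $\ell\in K$ there is a set $C\subseteq K\setminus\{\ell\}$
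with $f(C)\ne f(C\cup\{\ell\})$.

\subsection*{Lower bounds on DLDDs}

\begin{theorem}\label{thm:lower}
Let $k,n\ge1$ and let $f$ depend on all its $k+1$ arguments. Then every DLDD for
$\Psi$ has at least $2^{n-4}$ nodes.
\end{theorem}

Here $f$ need not be monotone and $k$ may grow with $n$. The theorem strengthens
the $2^{\Omega(\sqrt n)}$ bound of~\cite[Theorem~3.4]{BLRS}. We prove it in
Section~\ref{sec:lower}.

\subsection*{Grounded versus lifted inference}

Suppose now that $f$ is also monotone. Write it as a CNF with positive clauses,
each regarded as a subset of $K$. Let $\Lat$ be the lattice of unions of clauses,
ordered by reverse inclusion, with top $\hat1=\emptyset$ and bottom $\hat0=K$.
The values $\mu(U,\hat1)$ of its M\"obius function are determined by
\begin{equation}\label{eq:mobius}
\sum_{U'\in\Lat,\ U'\subseteq U}\mu(U',\hat1)=
\begin{cases}1&\text{if }U=\emptyset,\\0&\text{otherwise,}\end{cases}
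\qquad(U\in\Lat).
\end{equation}
The following is a special case of the results of Dalvi and Suciu~\cite{DS12}.
Section~\ref{sec:upper} gives a direct proof.

\begin{proposition}\label{prop:upper}
Fix a monotone $f$ that depends on all its arguments and has
$\mu(\hat0,\hat1)=0$. Then $\Pr[Q]$ can be computed in polynomial time, with
$O(n^2)$ arithmetic operations on the tuple probabilities.
\end{proposition}

Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper} together give the main
theorem of Beame et al.~\cite[Theorem~3.7]{BLRS}, with a larger exponent. As in
that paper, the condition on $\mu$ presupposes that $f$ is monotone.

\begin{theorem}[Main Result]\label{thm:sep}
Fix $Q=f(h_{k0},\ldots,h_{kk})$, where $f$ is monotone, depends on all its
arguments, and has $\mu(\hat0,\hat1)=0$. Then weighted model counting for $Q$
takes polynomial time, but every DLDD-based model counter, and in particular
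every decision-DNNF-based one, needs time $\Omega(2^n)$ on the lineage of $Q$
over $[n]$.
\end{theorem}

\begin{example}
The query $Q_W$ is given by $f=(X_0\vee X_2)(X_0\vee X_3)(X_1\vee X_3)$. The
M\"obius values are $1$ at $\emptyset$, $-1$ at each of the three clauses, and $1$
at each of $\{0,2,3\}$ and $\{0,1,3\}$. They sum to zero, so
$\mu(\hat0,\hat1)=0$ and the theorem applies.
\end{example}

\section{Exponential lower bounds for Boolean combinations}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Fix a DLDD $\D$ for $\Psi$. We
assume $n\ge5$, since otherwise there is nothing to prove.

Call $(i,j)\in[n]^2$ the \emph{cell} in row $i$ and column $j$. Let $G$ be the
graph on the variables formed by the $n^2$ paths
\[
\pi_{ij}:\qquad R(i),\ S_1(i,j),\ \ldots,\ S_k(i,j),\ T(j),
\]
and give the edges of each path the \emph{colors} $0,\ldots,k$ in order. The
edges of color $\ell$ are the terms of $H_{k\ell}$. Thus, if $\col(Y)$ is the set
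of colors of the edges with both ends in $Y$, then
\[
\Psi(Y)=f(\col(Y)).
\]

Two cells are \emph{separated} if they share neither a row nor a column. Their
paths are then disjoint, and no edge joins them. Any three pairwise separated
cells, numbered $0,1,2$, carry a \emph{selector}, which can produce any set of
colors. It consists of edges $e_0,\ldots,e_k$, where $e_\ell$ is the edge of color
$\ell$ on the path of cell number $\ell\bmod3$. These edges are disjoint, and no
edge of $G$ joins two of them. So the vertex set $Z_C=\bigcup_{\ell\in C}e_\ell$
satisfies
\[
\col(Z_C)=C\qquad\text{for every }C\subseteq K.
\]

A walk in $\D$ will keep the following record, in which $I$ is the set of
variables that it has decided to make true.

\begin{definition}
A \emph{state} marks each row and each column as \emph{used} or \emph{fresh},
with at least four fresh rows and four fresh columns. A variable is \emph{old} if
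all its indices are used: $R(i)$ if row $i$ is used, $T(j)$ if column $j$ is, and
$S_\ell(i,j)$ if both are. The state also specifies a set $I$ of old variables
that is independent in $G$. A variable is \emph{live} if it is not old and has no
neighbor in $I$. We write $L$ for the set of live variables.
\end{definition}

If row $i$ is fresh, then no variable with row index $i$ is old. Hence
$L\cap\pi_{ij}$ is a subpath of $\pi_{ij}$ containing $R(i)$: it may lack $T(j)$,
and it lacks $S_k(i,j)$ as well exactly when $T(j)\in I$. Symmetrically, if column
$j$ is fresh, then $L\cap\pi_{ij}$ is a subpath containing $T(j)$. If both are
fresh, we call the cell fresh, and its whole path is live. Every live variable is
thus joined within $L$ to the $R(i)$ of a fresh row or the $T(j)$ of a fresh
column, and the fresh cells join all of these. Therefore \emph{$L$ is connected}.

\begin{definition}
A function $\Phi$ on a set $W$ of variables \emph{fits} a state if
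$L\subseteq W$ and, as functions of $Y\subseteq W$,
\[
\Phi(Y)=\pm\Psi\big((I\setminus W)\cup Y\big).
\]
A node $w$ fits the state if $\Phi_w$, as a function on $V_w$, does.
\end{definition}

A sink never fits, because $L\neq\emptyset$. The next lemma lets us pass from a
fitting node to a fitting child. Its proof is in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:split}
Let $\Phi$, a function on $W$, fit a state. Suppose $\Phi=g\odot h$, where $\odot$
is a binary Boolean operation and $g,h$ are functions on disjoint sets
$A,B\subseteq W$. Then $g$ or $h$ fits the state. In particular, taking
$B=\emptyset$, if $\Phi$ depends only on variables in $A\subseteq W$, then it also
fits as a function on $A$.
\end{lemma}

\noindent\textbf{The walks.~~}
Each string in $\{0,1\}^{n-4}$ defines a walk, whose current node will always fit
its current state. The walk starts at the root, with everything fresh and
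$I=\emptyset$. The function $\Psi$ on all variables fits this state, so by
Lemma~\ref{lem:split} the root does too. From a node $w$ the walk moves as follows.
\begin{enumerate}
\item At a NOT-node it goes to the child, which fits.
\item At a decomposable node it goes to the child that fits. There is one by
Lemma~\ref{lem:split}, and only one child can contain $L$.
\item At a decision node testing $z$, it first \emph{branches} if $z$ is live, as
described below. It then goes to $w_1$ if $z\in I$ and to $w_0$ otherwise.
\end{enumerate}
To branch, take the lexicographically first cell $(i,j)$ whose path contains $z$.
As $z$ is not old, row $i$ or column $j$ is fresh. So $P=L\cap\pi_{ij}$ is a path
that contains $z$ and at least one of $R(i)$ and $T(j)$. Read the next bit of the
string. If it is $1$, add to $I$ the vertices of $P$ at even distance from $z$; if
it is $0$, add those at odd distance. Mark row $i$ and column $j$ as used.

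The result is again a state. The set $I$ stays independent because $P$ had no
neighbor in it, all of $P$ is now old, and $n-4$ branchings leave at least four
rows and four columns fresh. The node $w$ still fits, because $L$ only shrinks
and because $P\subseteq V_w$, so that $I\setminus V_w$ is unchanged.

When the walk leaves $w$ in step~3, the variable $z$ is not live, whether or not
it branched. Fixing $z$ according to $I$ therefore turns $\Phi_w$ into a fitting
function on $V_w\setminus\{z\}$. This is the function of the chosen child, which
fits by the last sentence of Lemma~\ref{lem:split}.

The walk ends when it completes the step that reads its last bit. This must
happen, since $\D$ is acyclic and the walk never reaches a sink.
Theorem~\ref{thm:lower} now follows from the next lemma.

\begin{lemma}\label{lem:distinct}
The $2^{n-4}$ walks end at distinct nodes.
\end{lemma}

\subsection{Proofs of Lemmas~\ref{lem:split} and~\ref{lem:distinct}}
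\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We first show that each edge $uv$ inside $L$ lies inside $A$ or inside $B$. Let it
have color $\ell$ and belong to $\pi_{ij}$. Since four rows and four columns are
fresh, there is a selector on fresh cells separated from $(i,j)$. Write
$e_\ell=xy$, and choose $C\subseteq K\setminus\{\ell\}$ with
$f(C)\ne f(C\cup\{\ell\})$. Make $Z_C\cup\{y\}$ true, leave $u,v,x$ unset, and make
the rest of $W$ false. The set $I\setminus W$ contributes no edge, since it is
independent and has no live neighbor. So the colors present are those of $C$,
together with $\ell$ exactly when $(u\wedge v)\vee x$ holds. Hence $\Phi$ restricts
to
\[
\pm\big((u\wedge v)\vee x\big).
\]
This function depends on all three variables, so $u,v,x\in A\cup B$. Suppose that
$u$ and $v$ are on different sides. By symmetry we may take $u,x\in A$ and
$v\in B$. The settings $(u,x)=(0,0),(1,0),(0,1)$ turn $(u\wedge v)\vee x$ into
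three different functions of $v$, namely $0$, $v$ and $1$. But $u$ and $x$ affect
$g\odot h$ only through the single bit $g$, which allows at most two. This proves
the claim about edges.

Since $L$ is connected and has an edge, it lies inside $A$ or inside $B$, say
inside $A$. Fixing the variables of $W\setminus A$ according to $I$ gives
\[
g(Y)\odot h(I\cap B)=\pm\Psi\big((I\setminus A)\cup Y\big)\qquad(Y\subseteq A).
\]
The right side is not constant, because for a selector on fresh cells it equals
$\pm f(C)$ at $Y=Z_C$, for every $C\subseteq K$. So the map
$b\mapsto b\odot h(I\cap B)$ is the identity or negation, and $g$ fits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distinct}]
Suppose that the walks of two different strings end at the same node $w$, in
states $\sigma,\sigma'$ with independent sets $I,I'$. They agree until they first
read different bits. Let $z$, $(i,j)$ and $P$ be the variable, cell and path of
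that branching. Old variables are never added later, so each vertex of $P$ lies
in exactly one of $I$ and $I'$, alternately along $P$. Also $z\notin V_w$, since
$w$ lies below a node that tests $z$.

We first find a variable below $w$ that completes an edge for one walk only.
Assume that $P$ contains $R(i)$; the case of $T(j)$ is symmetric. Name the walks
so that $R(i)\in I\setminus I'$, and take a column $j^*$ that is fresh in
$\sigma'$. Then $v^*=S_1(i,j^*)$ is live in $\sigma'$, so $v^*\in V_w$. Follow $P$
from $z$ to $R(i)$ and continue to $v^*$. Some step of this route goes from a
vertex $u\notin V_w$ to a vertex $v\in V_w$. If $v=v^*$, then $u=R(i)\in I$ and $v$
has no neighbor in $I'$. Otherwise $u,v\in P$, and after exchanging the names of
the walks if necessary we have $u\in I$ and $v\in I'$. In both cases,
\begin{equation}\label{eq:edge}
u\in I\setminus V_w,\qquad v\in V_w,\qquad I'\cup\{v\}\text{ is independent.}
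\end{equation}
Let $\ell$ be the color of the edge $uv$.

Take a selector on cells that are fresh in $\sigma'$ and avoid column $j^*$. Its
vertices are live in $\sigma'$, so they belong to $V_w$ and have no neighbor in
$I'$. None of them is adjacent to $v$ either: row $i$ and column $j$ are used, so
the three cells are separated from both $(i,j)$ and $(i,j^*)$. Hence,
by~\eqref{eq:edge}, every $C\subseteq K$ satisfies
\begin{align*}
\col\big((I'\setminus V_w)\cup\{v\}\cup Z_C\big)&=C,\\
\varphi(C):=\col\big((I\setminus V_w)\cup\{v\}\cup Z_C\big)&\supseteq C\cup\{\ell\}.
\end{align*}
The node $w$ fits both states, so evaluating $\Phi_w$ at $\{v\}\cup Z_C$ shows that
$f(\varphi(C))=\pm f(C)$ as functions of $C$. Since $\varphi(K)=K$, negation is
excluded, and $f(\varphi(C))=f(C)$ for all $C$.

Now choose $C_0$ and $C_1=C_0\cup\{\ell\}$ with $f(C_0)\ne f(C_1)$. We have
$C_0\subseteq C_1\subseteq\varphi(C_0)$, and $\varphi$ preserves inclusion. Applying
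it repeatedly gives
\[
C_0\subseteq C_1\subseteq\varphi(C_0)\subseteq\varphi(C_1)\subseteq
\varphi^2(C_0)\subseteq\varphi^2(C_1)\subseteq\cdots.
\]
The value of $f$ alternates along this infinite chain, so every inclusion is
strict. That is impossible for subsets of the finite set $K$.
\end{proof}

\section{Lifted Evaluation in Polynomial Time}\label{sec:upper}

For completeness we recall the inclusion/exclusion argument behind the upper
bound.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $Y$ be the random set of tuples, which contains $x$ with probability $p_x$.
For $U\subseteq K$ put $q(U)=\Pr[\col(Y)\cap U=\emptyset]$. The query fails exactly
when $\col(Y)$ misses some clause of $f$. Inclusion/exclusion over sets $s$ of
clauses gives
\[
\Pr[Q]=\sum_s(-1)^{|s|}\,q\big({\textstyle\bigcup}s\big)
=\sum_{U\in\Lat}a(U)\,q(U),
\qquad\text{where }a(U)=\sum_{s:\ \bigcup s=U}(-1)^{|s|}.
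\]
For $U\in\Lat$, the sum of $a(U')$ over $U'\subseteq U$ is the sum of $(-1)^{|s|}$
over all sets $s$ of clauses contained in $U$. This is $1$ if $U=\emptyset$ and $0$
otherwise. By~\eqref{eq:mobius}, $a(U)=\mu(U,\hat1)$, so the term $U=K$ vanishes.

Let $U\ne K$. The variables $S_\ell(i,j)$ have degree two in $G$, so every cycle
contains a whole path $\pi_{ij}$ and hence every color. The edges with colors in $U$
therefore form a forest, and $q(U)$ is the probability that $Y$ is independent in
it. Root each tree. Let $\alpha_x$ be the probability that $Y$ is independent in
the subtree at $x$ and omits $x$, and let $\beta_x$ be the probability that it is
independent there and contains $x$. With products over the children $y$ of $x$,
\[
\alpha_x=(1-p_x)\prod_y(\alpha_y+\beta_y),\qquad\beta_x=p_x\prod_y\alpha_y.
\]
Then $q(U)$ is the product of $\alpha_x+\beta_x$ over the roots $x$. This takes
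$O(kn^2)$ operations for each of fewer than $2^{k+1}$ sets $U$. For rational inputs
the product of the input denominators is a common denominator of all the numbers
computed, so their bit lengths are polynomial.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have reproved the separation of~\cite{BLRS} by counting nodes in the DLDD
itself. The square root in the original exponent came from the conversion to
FBDDs, and it disappears with that step.

For fixed $k$ little room remains. An FBDD can read and remember all the $R(i)$,
and then go through the columns, reading $T(j)$ followed by the paths of column
$j$ one at a time. Beyond the $R(i)$, it needs to remember only $T(j)$, the last
value read, and the set of colors seen so far. This construction, essentially that
of~\cite[Section~5]{BLRS}, has $O(k2^kn^2\,2^n)$ nodes. So Theorem~\ref{thm:lower}
is optimal up to a factor $O(n^2)$ when $k$ is fixed.

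Some restriction on the traces is also necessary. Monet~\cite{Mon20} showed that
the queries of Theorem~\ref{thm:sep} have deterministic decomposable circuits of
polynomial size if both negation and arbitrary disjoint disjunctions are allowed.
Beame et al.\ asked for a classification of the queries that are easy for
decision-DNNF-based counters. We do not address that question, but it would be
interesting to know for which other unions of conjunctive queries one can find a
connected live set and a selector.

\begin{thebibliography}{99}\small

\bibitem{BLRS13}
P.~Beame, J.~Li, S.~Roy, and D.~Suciu.
Lower bounds for exact model counting and applications in probabilistic databases.
In \emph{UAI}, 2013. arXiv:1309.6815.

\bibitem{BLRS}
P.~Beame, J.~Li, S.~Roy, and D.~Suciu.
Model counting of query expressions: Limitations of propositional methods.
arXiv:1312.4125, 2013. (Numbering refers to this version.) Journal version:
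Exact model counting of query expressions: Limitations of propositional methods,
\emph{ACM Trans. Database Syst.} 42(1), 2017.

\bibitem{BL15}
P.~Beame and V.~Liew.
New limits for knowledge compilation and applications to exact model counting.
In \emph{UAI}, 2015. arXiv:1506.02639.

\bibitem{BS17}
S.~Bova and S.~Szeider.
Circuit treewidth, sentential decision, and query compilation.
In \emph{PODS}, 2017. arXiv:1701.04626.

\bibitem{DS12}
N.~Dalvi and D.~Suciu.
The dichotomy of probabilistic inference for unions of conjunctive queries.
\emph{J. ACM} 59(6), 2012.

\bibitem{HD07}
J.~Huang and A.~Darwiche.
The language of search.
\emph{J. Artif. Intell. Res.} 29:191--219, 2007.

\bibitem{JS13}
A.~Jha and D.~Suciu.
Knowledge compilation meets database theory: Compiling queries to decision diagrams.
\emph{Theory Comput. Syst.} 52(3):403--440, 2013.

\bibitem{MV26}
S.~Mengel and H.~Vinall-Smeeth.
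New compilation lower bounds for lineages.
arXiv:2612.18629, 2026.

\bibitem{Mon20}
M.~Monet.
Solving a special case of the intensional vs extensional conjecture in
probabilistic databases.
In \emph{PODS}, 2020. arXiv:1912.11864.

\bibitem{Raz14}
I.~Razgon.
On the read-once property of branching programs and CNFs of bounded treewidth.
arXiv:1411.0264, 2014.

\bibitem{Raz25}
I.~Razgon.
Decision DNNFs with imbalanced conjunction cannot efficiently represent CNFs of
bounded width.
arXiv:2505.16012, 2025.

\end{thebibliography}
\end{document}
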